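# Gaussian kernel interpolation on the line at weighted Gauss and Chebyshev nodes: stability uniform in the length-scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article shows that univariate Gaussian kernel interpolation, with the centres at the nodes, is as stable as polynomial interpolation when the nodes are suitably chosen. The constants do not depend on the length-scale. For every probability measure with infinite compact support, every length-scale, and every $N$, there are $N$ nodes at which the $L^2$-norm of the interpolant is at most an absolute constant times the largest absolute data value. Every compact interval contains $N$ nodes whose Lebesgue constant is at most $19+12\log N$. These nodes depend on the length-scale and come from fixed point arguments. For a Gaussian measure, the explicit scaled Gauss–Hermite nodes give the $L^2$-bound with constant $2/\sqrt3$. At a fixed length-scale the $L^2$-stable interpolants converge in mean square for every continuous function (of polynomial growth, if the measure is Gaussian). The stability bounds extend to tensor product grids.

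## 1 Introduction

Let $\mu$ be a probability measure on $\mathbb R$ and let
$$k(x,y)=\exp\Big(-\frac{(x-y)^2}{2\ell^2}\Big)$$
be the Gaussian kernel with length-scale $\ell>0$. We study how to choose the *nodes* $X=\{x_1<\dots<x_N\}$ of the *kernel interpolant*
$$I_Xf:=\sum_{i=1}^N f(x_i)L_i,\qquad L_i:=\sum_{j=1}^N[K^{-1}]_{ij}\,k(\cdot,x_j),\qquad [K]_{ij}:=k(x_i,x_j).$$
This is the minimum-norm interpolant in the reproducing kernel Hilbert space $\mathcal H$ of $k$, and also the posterior mean of a Gaussian process. Its integral is the kernel quadrature rule, whose weights are $w_{k,i}=\int L_i\,d\mu$. Every function in $\mathcal H$ is entire, so error estimates in $\mathcal H$ say nothing about rough functions or perturbed data. For these one needs to bound $I_Xf$ in terms of $\|f\|_X:=\max_i|f(x_i)|$.

For a Gaussian measure, Karvonen and Särkkä [10] proposed scaled Gauss–Hermite nodes. Following Fasshauer and McCourt [4], they replaced the kernel translates with the first $N$ Mercer eigenfunctions, which are polynomials multiplied by a common weight. Their nodes are the Gauss nodes of the correspondingly weighted measure. Their experiments show that the kernel method behaves almost like its weighted polynomial substitute, but they leave its stability unproved. This raises a general question: are there, for other measures too, nodes at which the exact kernel interpolant inherits the stability of polynomial interpolation, whatever the length-scale?

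We show that there are. Write $\Omega_i:=(x_{i-1},x_{i+1})$, where $\Omega_1$ extends to $-\infty$ and $\Omega_N$ to $+\infty$. Theorem 3.6 states that if $\mu$ has infinite compact support, then for every $\ell$ and $N$ there are nodes such that
$$\|I_Xf\|_{L^2(\mu)}^2\le C^2\sum_{i=1}^N\mu(\Omega_i)f(x_i)^2\le 2C^2\|f\|_X^2, \tag{1.1}$$
where $C$ is an absolute constant. No regularity of $\mu$ is required. Theorem 3.2 states that every interval $[a,b]$ contains nodes such that
$$\max_{a\le x\le b}\sum_{i=1}^N|L_i(x)|\le 19+12\log N. \tag{1.2}$$
Theorem 3.1 gives $\|I_Xf\|_{L^2(\mu)}\le(2/\sqrt3)\|f\|_X$ for a Gaussian measure and the nodes of [10]. Sections 4 and 5 deduce convergence outside $\mathcal H$ and the corresponding results on grids.

These results relate to earlier work as follows.

- For polynomials, a bound of the form (1.1) underlies the mean convergence theorem of Erdős and Turán [3], and a bound of the form (1.2) holds at the Chebyshev nodes. The logarithmic order in (1.2) cannot be improved; see Section 3.4.

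- Stability and convergence outside the native space are known for kernels of finite smoothness [1, 2, 6]. For the Gaussian kernel they have been studied on infinite lattices [5, 14]. On an interval, Platte and Driscoll [13] exhibited a Runge phenomenon and used potential theory to find suitable node densities for equispaced centres. Yarotsky [17] proved convergence for sufficiently analytic functions, and Karvonen, Särkkä, and Tanaka [11] estimated the error in $\mathcal H$ at approximate Fekete points.

- The best earlier bound on an interval that we know to be independent of $\ell$ is the elementary one: maximising $\det K$ gives $|L_i|\le1$, and hence a Lebesgue constant of at most $N$. A direct comparison with polynomials loses the factor $\exp((b-a)^2/\ell^2)$.

- The main new tool is Theorem 2.2. It shows that the quotients of the $L_i$ and the Lagrange polynomials have monotone ratios. This provides, for arbitrary nodes, a weight that takes over the role of the Gaussian factor in the Mercer eigenfunctions.

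Except for Gaussian measures, we prove that the nodes exist but give no algorithm for finding them. Stability refers to the operator $I_X$ and not to the conditioning of $K$. The stability bounds hold for all $N$ and $\ell$, whereas the error bounds on $[a,b]$ in Section 4 are informative only when $N$ exceeds a multiple of $(b-a)^2/\ell^2$. The constants have not been optimised.

## 2 Cardinal functions

This section compares the cardinal functions $L_i$ with Lagrange polynomials at arbitrary nodes. By rescaling, we take $\ell=1$ here and in all later arguments that concern a compact interval $[a,b]$. We set $D:=(b-a)/\ell$ and
$$p(x):=\prod_{j=1}^N(x-x_j),\qquad P_i(x):=\frac{p(x)}{p'(x_i)(x-x_i)}.$$

We need two facts about $\mathcal H$. First, $I_X$ is an orthogonal projection in $\mathcal H$, and the subspace of functions vanishing on $X$ has the reproducing kernel
$$k_X(x,y):=k(x,y)-\sum_iL_i(x)k(x_i,y).$$
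Second, for every real $c$ the functions $(x-c)^ne^{-(x-c)^2/2}/\sqrt{n!}$, $n\ge0$, form an orthonormal basis [16]. Consequently,
$$\|g/(\cdot-c)\|_{\mathcal H}\le\|g\|_{\mathcal H}\qquad\text{if } g\in\mathcal H \text{ and } g(c)=0. \tag{2.1}$$

### 2.1 Determinants of the Gaussian kernel

For $u,v\in\mathbb R^n$, let $A:=[k(u_i,v_j)]_{i,j}$ and $\Delta(u):=\prod_{i<j}(u_j-u_i)$. The Harish-Chandra–Itzykson–Zuber formula [7, 8], which Yarotsky [17] applied to Gaussian interpolation, states that $\det A=\Delta(u)\Delta(v)J(u,v)$, where
$$J(u,v):=\frac1{\prod_{m=1}^{n-1}m!}\int_{U(n)}\exp\Big(-\frac12\sum_{i,j}(u_i-v_j)^2|U_{ij}|^2\Big)\,dU \tag{2.2}$$
and $dU$ is the Haar probability measure on the unitary group. The function $J$ is smooth, positive, and symmetric in each group of variables. In particular, all minors of $A$ are positive when $u$ and $v$ are increasing.

Suppose that $u$ and $v$ each have distinct coordinates, and define
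$$L_i^{u,v}(x):=\sum_mk(x,v_m)[A^{-1}]_{mi},\qquad k_{u,v}(x,y):=k(x,y)-\sum_iL_i^{u,v}(x)k(u_i,y).$$
Let $u^{i,x}$ be $u$ with $u_i$ replaced by $x$. Cramer's rule and the Schur complement formula give
$$L_i^{u,v}(x)=\frac{J(u^{i,x},v)}{J(u,v)}\prod_{j\ne i}\frac{x-u_j}{u_i-u_j},\qquad k_{u,v}(x,y)=\frac{J((u,x),(v,y))}{J(u,v)}\prod_j(x-u_j)(y-v_j). \tag{2.3}$$

**Lemma 2.1.** *The function $F(u,v):=\log|\det A|$ satisfies*
$$0\le\partial_{u_i}\partial_{v_j}F\le1\qquad\text{and}\qquad\partial_{u_i}^2F\le-1.$$

*Proof.* We may assume that $u$ and $v$ are increasing. Differentiating $\partial_{u_i}F=\sum_m\partial_1k(u_i,v_m)[A^{-1}]_{mi}$ yields
$$\partial_{u_i}\partial_{v_j}F=[A^{-1}]_{ji}\,\partial_1\partial_2k_{u,v}(u_i,v_j)$$
and, for $j\ne i$,
$$\partial_{u_i}\partial_{u_j}F=-(L_i^{u,v})'(u_j)\,(L_j^{u,v})'(u_i).$$
By (2.3) and positivity of the minors, both factors in the first expression have the sign $(-1)^{i+j}$. By (2.3), the second expression is a positive multiple of $(u_i-u_j)^{-2}$. Both expressions are therefore positive.

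Adding $t$ to every $u_m$ multiplies $\det A$ by $\exp(t\sum_m(v_m-u_m)-nt^2/2)$. Hence
$$\sum_m\partial_{u_m}F=\sum_m(v_m-u_m).$$
Differentiating this identity with respect to $v_j$ and to $u_i$ gives the two upper bounds. ∎

Taking $u=v=X$ in (2.3), we obtain factorisations
$$L_i=P_iG_i,\qquad k_X(x,y)=p(x)p(y)B_X(x,y) \tag{2.4}$$
with smooth positive functions $G_i$ and $B_X$, where $G_i(x_i)=1$. Lemma 2.1 with $u=(X,x)$ and $v=(X,y)$ shows that $0\le\partial_x\partial_y\log B_X\le1$, first away from the nodes and then everywhere by continuity. Integration over the square with opposite corners $(x,x)$ and $(y,y)$ gives
$$|k_X(x,y)|\ge k(x,y)\sqrt{k_X(x,x)\,k_X(y,y)}. \tag{2.5}$$

### 2.2 Comparison with Lagrange polynomials

**Theorem 2.2.** *For any distinct nodes, the functions in (2.4) have the following properties.*

1. *If $X\subset[a,b]$, then $|(\log G_i)'|\le D$ on $[a,b]$.*
2. *If $i<j$, then $G_j/G_i$ is non-decreasing on $\mathbb R$.*
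3. *On $\Omega_i$ we have $L_i>0$ and $(\log L_i)''\le-1$.*
4. *If $h=|x_i-x_j|$, then $G_i(x_j)G_j(x_i)\ge e^{-h^2-2h}$.*

*Proof.* Property 1 follows by differentiating under the integral in (2.2). Property 3 follows from (2.4) and Lemma 2.1, because $L_i(x)$ is a constant multiple of $\det A$ with $u=X^{i,x}$ and $v=X$.

For property 2, note that $\partial_2k_X(\cdot,x_j)$ is the interpolation error of the function $(x-x_j)k(x,x_j)$, and hence also of $xk(x,x_j)$. The interpolation error of $xL_i(x)$ is $(x-x_i)L_i(x)$. By linearity,
$$(x-x_i)L_i(x)=\sum_j[K^{-1}]_{ij}\,\partial_2k_X(x,x_j).$$
Inserting (2.4), we get
$$G_i(x)=\sum_jT_{ij}B_X(x,x_j),\qquad T_{ij}:=|p'(x_i)p'(x_j)|\,(-1)^{i+j}[K^{-1}]_{ij}.$$
All minors of $T$ are positive by Jacobi's formula for the minors of an inverse. Since $\partial_x\partial_y\log B_X\ge0$, the $2\times2$ minors of $B_X$ with increasing arguments are non-negative. The Cauchy–Binet formula, used in the standard way of total positivity theory [9], now gives $G_i(x)G_j(y)\ge G_i(y)G_j(x)$ for $i<j$ and $x<y$.

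For property 4, let $i\ne j$ and $X'=X\setminus\{x_i\}$. Then $L_i=k_{X'}(\cdot,x_i)/k_{X'}(x_i,x_i)$ and $\|L_i\|_{\mathcal H}^2=1/k_{X'}(x_i,x_i)$. By (2.5), every $g\in\mathcal H$ that vanishes on $X'$ satisfies
$$|g(x)|\le\|g\|_{\mathcal H}\sqrt{k_{X'}(x,x)}\le e^{(x-x_i)^2/2}\,\frac{\|g\|_{\mathcal H}}{\|L_i\|_{\mathcal H}}\,|L_i(x)|.$$
Take $g(x)=L_j(x)(x-x_j)/(x-x_i)$. By (2.1), $\|g\|_{\mathcal H}\le(1+h)\|L_j\|_{\mathcal H}$. Dividing by $|L_i(x)|$ and letting $x\to x_j$ yields
$$\Big|\frac{p'(x_i)}{p'(x_j)}\Big|\frac1{G_i(x_j)}\le(1+h)\,e^{h^2/2}\,\frac{\|L_j\|_{\mathcal H}}{\|L_i\|_{\mathcal H}}.$$
Multiply this by the same inequality with $i$ and $j$ interchanged, and use $1+h\le e^h$. ∎

### 2.3 A common weight

We now join the functions $G_i$ into a single weight. For $j=1,\dots,N-1$, let $r_j$ be a continuous function on the *gap* $[x_j,x_{j+1}]$ that is positive in the interior and zero at the ends. Define $c_1:=1$, and then $c_2,\dots,c_N$ and $\omega$, by
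$$\max_{[x_j,x_{j+1}]}r_jc_jG_j=\max_{[x_j,x_{j+1}]}r_jc_{j+1}G_{j+1},\qquad\omega:=\max_ic_iG_i. \tag{2.6}$$

**Lemma 2.3.** *We have $\omega(x_i)=c_i$ for each $i$, $\omega=c_1G_1$ on $(-\infty,x_1]$, and $\omega=c_NG_N$ on $[x_N,\infty)$. Suppose that $i\in\{j,j+1\}$ and that $\xi$ maximises $r_jG_i$ on $[x_j,x_{j+1}]$. Then $\xi$ also maximises $r_j\omega$ there, and $\omega=c_iG_i$ between $x_i$ and $\xi$.*

*Proof.* Let $i'$ be the other element of $\{j,j+1\}$. By (2.6), $c_{i'}G_{i'}\le c_iG_i$ at $\xi$. By Theorem 2.2(2), this inequality holds on the whole half-line from $\xi$ through $x_i$. In particular, $c_jG_j\ge c_{j+1}G_{j+1}$ on $(-\infty,x_j]$, and the reverse inequality holds on $[x_{j+1},\infty)$. Chaining these inequalities shows that, at each point, the maximum defining $\omega$ is attained at the index of an adjacent node. All the claims follow. ∎

## 3 Stable nodes

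This section proves the three stability theorems. We start with the Gaussian measure, for which a suitable weight is explicit, and then turn to the general constructions.

### 3.1 Scaled Gauss–Hermite nodes

For $\alpha>0$, let $d\mu_\alpha(x):=\alpha\pi^{-1/2}e^{-\alpha^2x^2}dx$ and
$$\beta:=\Big(1+\frac{2}{\alpha^2\ell^2}\Big)^{1/4},\qquad\delta^2:=\frac{\alpha^2}2(\beta^2-1).$$
The orthonormal Mercer eigenfunctions of $k$ in $L^2(\mu_\alpha)$ are $\varphi_n(x)=\sqrt{\beta/n!}\,e^{-\delta^2x^2}\mathrm H_n(\sqrt2\alpha\beta x)$, where $\mathrm H_n$ are the probabilists' Hermite polynomials. Their eigenvalues $\lambda_0>\lambda_1>\cdots$ decrease geometrically [4]. With $x_i^{\rm GH}$ and $w_i^{\rm GH}$ the $N$-point Gauss–Hermite nodes and weights for the standard normal distribution, set
$$x_i:=\frac{x_i^{\rm GH}}{\sqrt2\alpha\beta},\qquad v_i:=\beta^{-1}w_i^{\rm GH}e^{2\delta^2x_i^2}. \tag{3.1}$$
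These are the nodes of [10]. They are the zeros of $\varphi_N$ and the Gauss nodes of $e^{-2\delta^2x^2}\mu_\alpha$. A Gauss rule does not overestimate the integral of an even monomial, so expanding $e^{2\delta^2x^2}$ in a power series gives
$$\sum_iv_ix_i^{2m}\le\int x^{2m}\,d\mu_\alpha\qquad(m=0,1,\dots). \tag{3.2}$$

The first inequality below is the optimality principle of Melkman and Micchelli [12] for totally positive kernels. We include its short proof because the domain is unbounded.

**Theorem 3.1.** *For every $\alpha,\ell>0$ and $N\ge1$, the nodes (3.1) satisfy $\|g-I_Xg\|_{L^2(\mu_\alpha)}\le\sqrt{\lambda_N}\,\|g-I_Xg\|_{\mathcal H}$ for all $g\in\mathcal H$. For arbitrary $f$,*
$$\|I_Xf\|_{L^2(\mu_\alpha)}^2\le\frac43\sum_iv_if(x_i)^2\le\frac43\|f\|_X^2.$$

*Proof.* Norms and inner products without a subscript are those of $L^2(\mu_\alpha)$. Since $\varphi_N$ vanishes on $X$, it is an eigenfunction of $k_X$ with eigenvalue $\lambda_N$. By (2.4), $k_X(x,y)$ has the sign of $\varphi_N(x)\varphi_N(y)$. Therefore
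$$\int|k_X(x,y)|\,|\varphi_N(y)|\,d\mu_\alpha(y)=\lambda_N|\varphi_N(x)|.$$
By the Schur test, the integral operator of $k_X$ has norm at most $\lambda_N$. That norm is the squared norm of the embedding of $\{g\in\mathcal H:g|_X=0\}$ in $L^2(\mu_\alpha)$, which proves the first claim.

Now let $g$ be the interpolant to $f$ from $V:=\operatorname{span}\{\varphi_0,\dots,\varphi_{N-1}\}$. Exactness of the Gauss rule gives $\|g\|^2=\sum_iv_if(x_i)^2$. Define $S$ on $V$ by $S\varphi_n=(\lambda_N/\lambda_n)\varphi_n$, and let $r:=g-I_Xg$. Then
$$\|r\|^2\le\lambda_N\|r\|_{\mathcal H}^2=\lambda_N\langle g,r\rangle_{\mathcal H}=\langle Sg,r\rangle,$$
or equivalently $\|r-\tfrac12Sg\|\le\|\tfrac12Sg\|$. Since $I_Xf=g-r$, it follows that
$$\|I_Xf\|^2\le\big(\|g-\tfrac12Sg\|+\|\tfrac12Sg\|\big)^2\le\tfrac43\big(\|g-\tfrac12Sg\|^2+3\|\tfrac12Sg\|^2\big)\le\tfrac43\|g\|^2.$$
The last step uses $(1-s/2)^2+3s^2/4\le1$ for $0\le s\le1$. Finally, $\sum_iv_i\le1$ by (3.2). ∎

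### 3.2 Weighted Chebyshev nodes

On an interval we choose the nodes so that $p\omega$ equioscillates. The weight $\omega$ itself depends on the nodes.

**Theorem 3.2.** *For every $a<b$, $\ell>0$, and $N\ge1$ there are $N$ distinct nodes in $[a,b]$ for which (1.2) holds.*

*Proof.* If $D>3N$, take $x_i=a+3i$. Since $2\sum_{m\ge1}e^{-9m^2/2}<0.03$, we have $\|K^{-1}\|_\infty\le1/0.97$ and $\sum_jk(x,x_j)\le2.03$. The Lebesgue constant is then less than $3$. Assume from now on that $D\le3N$, and put $x_0=a$ and $x_{N+1}=b$.

*Choice of the nodes.* Use (2.6) with $r_j=|p|$. The formula $G_i(x)=J(X^{i,x},X)/J(X,X)$ defines $G_i$ continuously on the closed simplex $a\le x_1\le\dots\le x_N\le b$. The ratio $c_{j+1}/c_j$ lies between the extreme values of $G_j/G_{j+1}$ on $[x_j,x_{j+1}]$. It therefore extends continuously, with value $1$, to $x_j=x_{j+1}$. Hence the numbers
$$m_j:=\max_{[x_j,x_{j+1}]}|p|\,\omega\qquad(j=0,\dots,N)$$
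depend continuously on $X$, and $m_j=0$ exactly when $x_j=x_{j+1}$.

The map from the normalised gap lengths to the normalised vector $(m_0,\dots,m_N)$ thus sends every face of the standard simplex into itself. Such a map is surjective, by a standard consequence of Brouwer's theorem. We may therefore choose $X$ so that all $m_j$ have a common value $m>0$. These nodes are distinct. With $d_i:=m/(c_i|p'(x_i)|)$, we have
$$|x-x_i|\,|L_i(x)|\le d_i\qquad(a\le x\le b). \tag{3.3}$$
By Lemma 2.3, equality is attained in each of the two gaps adjacent to $x_i$.

*Upper bound on $d_i$.* Let $s=L_i'(x_i)$, and assume by symmetry that $s\ge0$. Theorem 2.2(3) gives $L_i(x_i+t)\le e^{st}$ on the adjacent gaps. Equality in (3.3) on the left gap means that $d_i\le te^{-st}$ for some $t>0$, so $sd_i\le1/e$. On the adjacent gaps we therefore have $L_i(x_i+t)\le e^{1/e}<3/2$ if $|t|\le d_i$, and $L_i(x_i+t)\le1$ otherwise by (3.3). Using the equality cases again,
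$$d_i\le\tfrac32\min\{x_i-x_{i-1},\,x_{i+1}-x_i\}. \tag{3.4}$$

*Lower bound on the gaps.* Take a subinterval of $[a,b]$ of length $\rho:=\min\{D,1/D\}$ that contains $x_i$. On it $G_i\ge1/e$ by Theorem 2.2(1), so $|p|\le e\,d_i|p'(x_i)|$ by (3.3). Markov's inequality for $p'$ gives $d_i\ge\rho/(2eN^2)$. By (3.4), every gap has length at least $h:=\rho/(3eN^2)$. Note that $D/h\le27eN^4$.

*Summation.* Let $x\in[x_j,x_{j+1}]$. Each term $|L_i(x)|$ with $j-1\le i\le j+2$ is at most $3/2$. By (3.3) and (3.4),
$$\sum_{i\le j-2}|L_i(x)|\le\frac32\sum_{i\le j-2}\int_{x_i}^{x_{i+1}}\frac{dt}{x-t}\le\frac32\log\frac Dh,$$
and the same bound holds for the sum over $i\ge j+3$. The total is at most $6+3\log(27eN^4)\le19+12\log N$. ∎

### 3.3 Weighted Gauss nodes

The bound (1.1) has no logarithm, so its proof must use cancellation between the cardinal functions. We obtain this from the orthogonality of weighted Lagrange polynomials at Gauss nodes. Throughout this subsection $N\ge2$, and $c_i$ and $\omega$ are given by (2.6) with
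$$r_j(x):=|p(x)|\Big(\frac1{x-x_j}+\frac1{x_{j+1}-x}\Big)^{1/2}. \tag{3.5}$$

The first two lemmas control the Gauss weights. On a gap of length $h$ adjacent to $x_i$, we write functions in terms of the distance $t\in(0,h)$ from $x_i$.

**Lemma 3.3.** *On such a gap, let $s$ be the derivative of $L_i$ with respect to $t$ at $t=0$. If $sh\le1$, then*
$$L_i(t)^2\frac h{h-t}\le400\,e^{\min\{s,0\}t}.$$

*Proof.* Theorem 2.2(3) gives $(\log L_i)'\le s-t$ and $L_i(t)\le e^{st-t^2/2}$. This settles the case $t\le h/2$.

Let $x_j$ be the other end of the gap, and set $Y(t):=L_i(t)h/(h-t)$ and $R:=G_j/G_i$. Then $L_j$ is a constant multiple of $tY(t)R(t)$. By Theorem 2.2(2) and (4), $R$ is non-decreasing in $t$ and $R(h)/R(0)\le e^{h^2+2h}$. Hence
$$\frac{L_j(h/2)}{L_j(h/4)}=3\,\frac{L_i(h/2)}{L_i(h/4)}\,\frac{R(h/2)}{R(h/4)}\le3e^{1/4+h^2+2h}.$$
Since $L_j$ is log-concave on the gap, for $t\ge h/2$ we get
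$$(\log Y)'(t)\le(\log L_j)'(t)\le m/h,\qquad m:=4h^2+8h+6.$$

Put $t_0:=h-h/m$. On $[h/2,t_0]$ we have $Y\le mL_i$, and on $[t_0,h)$ we have $Y\le eY(t_0)=emL_i(t_0)$. Thus, for $t\ge h/2$,
$$L_i(t)Y(t)\le em\max_{[h/2,h]}L_i^2\le e^3\,m\,e^{-h^2/4}\,e^{\min\{s,0\}t}.$$
It remains to observe that $me^{-h^2/4}\le16/e+8\sqrt{2/e}+6<19$ and $19e^3<400$. ∎

The next lemma is modelled on the proof of the Chebyshev–Markov–Stieltjes inequalities.

**Lemma 3.4.** *For each $i$ there is a polynomial $q_i$ of degree at most $2N-1$ such that $q_i(x_j)=\delta_{ij}$ and*
$$q_i\,\omega^2\le400\,c_i^2\,\mathbf 1_{\Omega_i}\quad\text{on }\mathbb R.$$

*Proof.* Let $M:=P_i\omega/c_i$. On a gap adjacent to $x_i$, the function $r_j^2\omega^2$ is a constant multiple of $tM(t)^2h/(h-t)$. Let $t^*$ be the distance from $x_i$ to the point $\xi$ of Lemma 2.3, and put $\tau:=\min\{t,t^*\}$. That lemma gives
$$tM(t)^2\frac h{h-t}\le\tau L_i(\tau)^2\frac h{h-\tau}.$$
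Because $\tau\le t$, it follows for every $\sigma\ge0$ that
$$M(t)\le L_i(\tau),\qquad(1+\sigma t)M(t)^2\frac h{h-t}\le(1+\sigma\tau)L_i(\tau)^2\frac h{h-\tau}. \tag{3.6}$$
On an unbounded side of $\Omega_i$ we have $M=L_i$. There we take $\tau=t$ and read $h/(h-t)$ as $1$. The conclusion of Lemma 3.3 then holds on that side whenever the outward slope is non-positive, by Theorem 2.2(3).

By symmetry, assume that $s:=L_i'(x_i)\ge0$. Define
$$f_-(x):=\frac{x_i-x_{i-1}}{x-x_{i-1}},\qquad f_+(x):=\frac{x_{i+1}-x_i}{x_{i+1}-x},$$
with $f_-=1$ if $i=1$ and $f_+=1$ if $i=N$.

Suppose first that $s=0$, or that $i<N$ and $s(x_{i+1}-x_i)\le1$. Take $q_i:=P_i^2f_-f_+$. This polynomial has the required values at the nodes and is non-positive outside $\Omega_i$. On either side of $x_i$ in $\Omega_i$, we have $q_i\omega^2/c_i^2\le M(t)^2h/(h-t)$. This is at most $400$ by (3.6) and Lemma 3.3.

In the remaining case $s>0$ and $x_i+1/s\in\Omega_i$. Take
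$$q_i(x):=P_i(x)^2f_-(x)\big(1-s(x-x_i)\big).$$
This polynomial also has the required degree and values. It is non-positive outside $\Omega_i$ and to the right of $x_i+1/s$. To the left of $x_i$ in $\Omega_i$, (3.6) and Lemma 3.3 give $q_i\omega^2/c_i^2\le400(1+s\tau)e^{-s\tau}\le400$. On $[x_i,x_i+1/s]$ we have $q_i\omega^2/c_i^2\le M(t)^2\le e^{2s\tau}\le e^2$. ∎

We next pass from weighted Lagrange polynomials to cardinal functions. Define
$$\chi_i:=c_iG_i/\omega\in(0,1],\qquad\text{so that}\qquad L_i=\chi_iP_i\,\omega/c_i.$$
Theorem 2.2(2) and $\omega(x_j)=c_j$ imply that
$$\chi_i(x)\le\chi_i(x_j)\,\chi_j(x)\qquad\text{whenever $x_j$ lies between $x_i$ and $x$.} \tag{3.7}$$
We correct the weight slightly so that these multipliers decay in both directions.

Call a vector $\theta\in(0,\infty)^N$ *admissible* for $X$ if $\theta_1=1$, all ratios $\theta_{i+1}/\theta_i$ lie in $[1/3,3]$, and $\{1,\dots,N\}$ can be divided into blocks of consecutive indices with the following properties.

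- **(A1)** On each block $\{m,\dots,n\}$ the vector $\theta$ is constant, and $G_m(x_n)G_n(x_m)>1/5$.
- **(A2)** If $m$ and $m'$ are the first indices of two neighbouring blocks, in either order, then $\chi_m(x_{m'})\,\theta_m/\theta_{m'}<1/2$.

We extend any positive vector $\theta$ to a function with $\theta(x_i)=\theta_i$ by making $\log\theta$ linear on each gap and constant on each of the two outer half-lines.

**Lemma 3.5.**

1. *Every $X$ has an admissible vector, and this vector remains admissible in a neighbourhood of $X$.*
2. *Suppose that $\log\theta$ is a convex combination of logarithms of vectors admissible for $X$. Let $W>0$ be a function for which $e_i:=P_iW/\|P_iW\|_{L^2(\mu)}$ are orthonormal in $L^2(\mu)$. Then, for all $y\in\mathbb R^N$,*
$$\Big\|\sum_iy_i\frac{\theta_i}{\theta}\chi_ie_i\Big\|_{L^2(\mu)}\le54\,\|y\|_2. \tag{3.8}$$

*Proof.* (1) Build the blocks from left to right. Extend a block that starts at $m$ for as long as $G_m(x_n)G_n(x_m)\ge1/4$. If the next block starts at $m'$, then $u:=\chi_m(x_{m'})$ and $v:=\chi_{m'}(x_m)$ satisfy $u,v\le1$ and $uv<1/4$. The open interval $(2u,1/(2v))$ therefore meets $[1/3,3]$, and we choose $\theta_{m'}/\theta_m$ in the intersection. The conditions that involve $X$ are strict inequalities between continuous functions, so they persist nearby.

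(2) Suppose first that $\theta$ is admissible, with blocks $\mathcal B_1,\dots,\mathcal B_r$. The first nodes of the blocks divide the line into intervals $U_0,\dots,U_r$. Here $U_0=(-\infty,x_1)$, and $U_\nu$ begins at, and includes, the first node of $\mathcal B_\nu$. Let $\bar\theta$ be the step function that equals $1$ on $U_0$ and takes the value of $\theta$ on $\mathcal B_\nu$ throughout $U_\nu$. Then $\theta\ge\bar\theta/3$. We claim that
$$\Big\|\mathbf 1_{U_{\nu'}}\sum_{i\in\mathcal B_\nu}y_i\frac{\theta_i}{\bar\theta}\chi_ie_i\Big\|_{L^2(\mu)}\le6\cdot2^{-|\nu-\nu'|}\Big(\sum_{i\in\mathcal B_\nu}y_i^2\Big)^{1/2}. \tag{3.9}$$

Write $\mathcal B_\nu=\{m,\dots,n\}$. At any point outside $[x_m,x_n]$, the numbers $(-1)^ie_i(x)$, $i\in\mathcal B_\nu$, have a common sign. At such a point,
$$\sum_{i\in\mathcal B_\nu}|y_ie_i(x)|=\Big|\sum_{i\in\mathcal B_\nu}(-1)^i|y_i|e_i(x)\Big|. \tag{3.10}$$
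The norm of the right-hand side is known by orthonormality. Outside $[x_m,x_n]$ it therefore suffices to bound the multipliers pointwise.

Let $\nu'\ne\nu$, $i\in\mathcal B_\nu$, and $x\in U_{\nu'}$. Apply (3.7) at the $|\nu-\nu'|$ first nodes of blocks that separate $U_\nu$ from $U_{\nu'}$. By (A2), each of the $|\nu-\nu'|-1$ steps between these nodes contributes at most $1/2$. The two end factors are at most $1$, and the one remaining ratio of values of $\theta$ is at most $3$. Hence $\theta_i\chi_i(x)/\bar\theta(x)\le6\cdot2^{-|\nu-\nu'|}$, and (3.9) follows from (3.10).

Now let $\nu'=\nu$, so that $\theta_i/\bar\theta=1$. By (3.10), the part of $U_\nu$ to the right of $x_n$ contributes at most $1$ to the constant in (3.9). On $[x_m,x_n]$, write
$$\chi_i(x)=\chi_m(x)\,\chi_i(x_m)\,Z_i(x),\qquad Z_i(x):=\frac{G_i(x)}{G_m(x)G_i(x_m)}.$$
We have $Z_m=1$, and each $Z_{j+1}/Z_j$ is non-decreasing and equals $1$ at $x_m$. Thus $Z_{j+1}-Z_j=Z_j\,(Z_{j+1}/Z_j-1)$ is non-negative and non-decreasing on $[x_m,x_n]$. With $y_i':=y_i\chi_i(x_m)$, summation by parts gives
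$$\sum_{i=m}^ny_i\chi_ie_i=\chi_m\Big(\sum_{i=m}^ny_i'e_i+\sum_{j=m}^{n-1}(Z_{j+1}-Z_j)\sum_{i=j+1}^ny_i'e_i\Big).$$
By orthonormality, $[x_m,x_n]$ contributes to the constant at most
$$1+\sum_{j=m}^{n-1}(Z_{j+1}-Z_j)(x_n)=Z_n(x_n)=\frac1{G_m(x_n)G_n(x_m)}<5.$$
This proves (3.9). Since $\sum_{j\in\mathbb Z}6\cdot2^{-|j|}=18$, Young's inequality for sequences and $\theta\ge\bar\theta/3$ give (3.8).

Finally, keep the $e_i$ fixed and suppose that (3.8) holds for $\theta'$ and $\theta''$. The operator in (3.8) with $\theta=(\theta')^{1-z}(\theta'')^z$ is analytic in $z\in\mathbb C$, and its norm depends only on $\operatorname{Re}z$. The three lines theorem gives (3.8) for $0\le z\le1$. The set of $\log\theta$ for which (3.8) holds is therefore convex. ∎

We can now prove the main result.

**Theorem 3.6.** *Let $\mu$ be a probability measure whose support is an infinite subset of $[a,b]$. For every $\ell>0$ and $N\ge1$ there are $N$ distinct nodes in $[a,b]$ such that (1.1) holds for all $f$, with $C=3240$.*

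*Proof.* The case $N=1$ is immediate from $0<L_1\le1$, so let $N\ge2$. We find nodes that are the Gauss nodes of $\theta^2\omega^2\mu$ for their own weight $\theta\omega$.

Let $\mathcal W$ be the set of measurable $W>0$ on $[a,b]$ with $|\log W|\le D^2+N\log3$. By weak-\* compactness in $L^\infty(\mu)$, the vectors of the first $2N+1$ moments of $W^2\mu$, $W\in\mathcal W$, form a compact set. The $N$ Gauss nodes of $W^2\mu$ are distinct, lie in $[a,b]$, and depend continuously on these moments. Hence there is $\eta>0$ such that they always belong to the compact convex set
$$\Sigma:=\{X:\ a\le x_1,\ \ x_N\le b,\ \ x_{i+1}-x_i\ge\eta\text{ for all }i\}.$$

By Lemma 3.5(1) and a partition of unity, there is a continuous map $X\mapsto\theta_X$ on $\Sigma$ such that $\log\theta_X$ is always a convex combination of logarithms of vectors admissible for $X$. Put $W_X:=\theta_X\omega_X$. As an element of $C[a,b]$, this function depends continuously on $X$. It belongs to $\mathcal W$, because $W_X(x_1)=1$, the function $\log\omega_X$ is $D$-Lipschitz by Theorem 2.2(1), and consecutive ratios of $\theta_X$ lie in $[1/3,3]$.

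The map that sends $X$ to the Gauss nodes of $W_X^2\mu$ is thus a continuous map of $\Sigma$ into itself. By Brouwer's theorem it has a fixed point $X$. We drop the subscript and let $\gamma_i$ be the Gauss weights of $W^2\mu$.

The functions $e_i=P_iW/\sqrt{\gamma_i}$ are orthonormal in $L^2(\mu)$, and
$$L_i=\frac{\sqrt{\gamma_i}}{c_i\theta_i}\cdot\frac{\theta_i}\theta\,\chi_ie_i.$$
Exactness of the Gauss rule, Lemma 3.4, and the bound $\theta\le3\theta_i$ on $\Omega_i$ give
$$\gamma_i=\int q_i\,\theta^2\omega^2\,d\mu\le3600\,c_i^2\theta_i^2\,\mu(\Omega_i).$$
Lemma 3.5(2) now yields the first inequality in (1.1) with $C=54\cdot60$. The second holds because no point lies in more than two of the $\Omega_i$. ∎

### 3.4 Effect of the length-scale

For arbitrary nodes in $[a,b]$, Theorem 2.2(1) gives $|\log G_i|\le D^2$. Hence
$$e^{-D^2}|P_i|\le|L_i|\le e^{D^2}|P_i|\quad\text{on }[a,b].$$
Theorems 3.2 and 3.6 remove the exponential factor that this direct comparison would introduce.

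By Faber's theorem [15], the polynomial Lebesgue constant of any $N$ nodes is at least a constant multiple of $\log N$. The lower bound above therefore shows that, at each fixed length-scale, no choice of nodes improves the order of (1.2).

As $\ell\to\infty$ with $N$ fixed, all $G_i$ tend to $1$. Eventually there is only one block, the weight $W$ tends to $1$, and the nodes of Theorem 3.6 tend to the Gauss nodes of $\mu$. The Erdős–Turán inequality is thus, up to its constant, the flat limit of (1.1).

## 4 Convergence analysis

We now combine stability with approximation. Let $E_n(f)$ be the error of best uniform approximation to $f$ on $[a,b]$ by polynomials of degree at most $n$, and let $\|\cdot\|_\infty$ be the uniform norm on $[a,b]$.

**Lemma 4.1.** *There is an absolute constant $C_1$ such that the following holds with $\varepsilon_N:=(C_1D^2/N)^{N/8}$. For any $N$ distinct nodes in $[a,b]$ and any polynomial $q$ of degree at most $N/4$ with $\|q\|_\infty\le1$, there is $g\in\mathcal H$ with $\|q-g\|_\infty\le\varepsilon_N$ and $\|g-I_Xg\|_\infty\le\varepsilon_N$.*

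*Proof.* We take $C_1\ge e$. If $N\le C_1D^2$, then $g=0$ works. Otherwise, translate the interval to $[-R,R]$ with $R=D/2$, put $m=\lfloor N/8\rfloor$, and set
$$g(x):=Q(x)e^{-x^2/2},\qquad Q(x):=q(x)\sum_{j=0}^m\frac{(x^2/2)^j}{j!}.$$
Taylor's theorem gives $\|q-g\|_\infty\le(R^2/2)^{m+1}/(m+1)!\le(eD^2/N)^{N/8}$.

The degree of $Q$ is at most $N/2$, and $\|Q\|_\infty\le e^{R^2/2}$. Bernstein's growth inequality bounds $|Q|$ by $3^{N/2}e^{R^2/2}$ on the circle $|z|=R$. Cauchy's estimates and the orthonormal basis of Section 2 therefore give
$$\|g\|_{\mathcal H}\le(N+1)\,3^{N/2}e^{R^2/2}(N/R^2)^{N/4}.$$
The function $r:=g-I_Xg$ vanishes at $N$ points of the interval, and the reproducing property gives $|r^{(N)}|\le\sqrt{(2N-1)!!}\,\|r\|_{\mathcal H}\le\sqrt{2^NN!}\,\|g\|_{\mathcal H}$. Hence
$$\|r\|_\infty\le\frac{D^N}{N!}\|r^{(N)}\|_\infty\le\Big(\frac{2eD^2}N\Big)^{N/2}\|g\|_{\mathcal H}\le\Big(\frac{C_1D^2}N\Big)^{N/4}\le\varepsilon_N$$
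if the absolute constant $C_1$ is large enough. ∎

**Theorem 4.2.** *There is an absolute constant $C_2$ such that the following statements hold.*

1. *At the nodes of Theorem 3.6, every $f\in C[a,b]$ satisfies*
$$\|f-I_Xf\|_{L^2(\mu)}\le C_2\big(E_{\lfloor N/4\rfloor}(f)+\varepsilon_N\|f\|_\infty\big).$$
2. *At the nodes of Theorem 3.2, every $f\in C[a,b]$ satisfies*
$$\|f-I_Xf\|_\infty\le C_2\log(N+1)\big(E_{\lfloor N/4\rfloor}(f)+\varepsilon_N\|f\|_\infty\big).$$
3. *At the nodes (3.1), with $\alpha$ and $\ell$ fixed, $\|f-I_Xf\|_{L^2(\mu_\alpha)}\to0$ as $N\to\infty$ for every continuous $f$ of polynomial growth.*

*Proof.* All three claims follow from the decomposition
$$f-I_Xf=(f-g)-I_X(f-g)+(g-I_Xg).$$
For the first two, let $q$ be the best polynomial approximation to $f$, so that $\|q\|_\infty\le2\|f\|_\infty$. Take $g$ from Lemma 4.1, scaled accordingly, and apply (1.1) or (1.2) to the middle term.

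For the third, choose $\psi(x)=1+x^{2m}$ so that $f/\psi$ vanishes at infinity. The space $\mathcal H$ is uniformly dense in $C_0(\mathbb R)$, so for each $\epsilon>0$ there is $g\in\mathcal H$ with $|f-g|\le\epsilon\psi$. By Theorem 3.1 and (3.2), the first two terms together have norm at most $3\epsilon\|\psi\|_{L^2(\mu_\alpha)}$. The last has norm at most $\sqrt{\lambda_N}\|g\|_{\mathcal H}$, which tends to zero. ∎

The first two estimates permit the length-scale to vary with $N$. If $\ell^2\ge2C_1(b-a)^2/N$, then $\varepsilon_N\le2^{-N/8}$. For $f\in C^s[a,b]$ and any $s>0$, Jackson's theorem then gives the rates $O(N^{-s})$ in mean square and $O(N^{-s}\log N)$ uniformly.

**Corollary 4.3.** *The kernel quadrature weights satisfy $\sum_i|w_{k,i}|\le\sqrt2\,C$ in the setting of Theorem 3.6, and $\sum_i|w_{k,i}|\le2/\sqrt3$ in that of Theorem 3.1. For fixed $\ell$, the rules converge for the integrands in parts 1 and 3 of Theorem 4.2, respectively.*

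*Proof.* If $f(x_i)=\operatorname{sign}w_{k,i}$, then $\sum_i|w_{k,i}|=\int I_Xf\,d\mu\le\|I_Xf\|_{L^2(\mu)}$. For any integrand $f$, the quadrature error is at most $\|f-I_Xf\|_{L^2(\mu)}$. ∎

## 5 Tensor product interpolants

Consider the product of $d$ univariate Gaussian kernels with length-scales $\ell_1,\dots,\ell_d$. On a grid $X=X_1\times\dots\times X_d$, its interpolation operator is $I_X=I_{X_1}\otimes\dots\otimes I_{X_d}$.

**Theorem 5.1.** *Let $\ell_1,\dots,\ell_d>0$ and $N_1,\dots,N_d\ge1$ be arbitrary.*

1. *Every compact box with non-empty interior contains an $N_1\times\dots\times N_d$ grid whose Lebesgue constant on the box is at most $\prod_j(19+12\log N_j)$.*
2. *Let $\mu$ be a product of $d$ probability measures with infinite compact supports. The grid formed from the nodes of Theorem 3.6 satisfies $\|I_Xf\|_{L^2(\mu)}\le(\sqrt2\,C)^d\|f\|_X$. For fixed length-scales, $I_Xf\to f$ in $L^2(\mu)$ as $\min_jN_j\to\infty$, for every continuous $f$.*
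3. *For $\mu=\mu_{\alpha_1}\otimes\dots\otimes\mu_{\alpha_d}$, the grid formed from the nodes (3.1) satisfies $\|I_Xf\|_{L^2(\mu)}\le(2/\sqrt3)^d\|f\|_X$.*

*Proof.* The Lebesgue function of a grid is the product of the univariate ones, which gives the first claim. Theorems 3.1 and 3.6 bound $I_{X_j}$ as an operator from a weighted Euclidean space to $L^2$, with weights whose sum is at most $1$ and $2$, respectively. Operator norms multiply under tensor products of Hilbert spaces, and this gives both norm bounds. By Theorem 4.2, convergence holds for finite sums of products of continuous univariate functions. These are uniformly dense in the continuous functions on the box, so the norm bound extends convergence to every continuous $f$. ∎
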